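# Sharp Limit of Stabilization by Converter Mismatch in DC Microgrids with Constant Power Loads

Claude

*Autonomous unpublished manuscript*

*Abstract*— Liu, Su, Sun, Yuan and Han stabilize a resistive DC microgrid with constant power loads (CPLs) by virtual resistances $k_i$ and virtual inductances $bk_i$. At a high-voltage equilibrium, their small-signal condition amounts to $b\mu<1$, where $\mu$ is the negative conductance per unit capacitance seen by the converters. This note determines how far beyond that condition a stable microgrid can lie. The time constants $k_iC_i$ of the $n$ converters are confined to an interval $[T_-,T_+]$ with $T_+<b$, while the lines, loads and converter sizes are free. If $T_-=T_+$, the condition is necessary. If $T_-<T_+$, however small the gap, the supremum of $b\mu$ over stable microgrids tends to the critical-damping value $2\sqrt{b/T_-}-1$ as $n\to\infty$. We identify this supremum exactly with an extremal problem for one complex matrix, and evaluate it, uniformly in $n$, up to an error of the order of the mismatch. It follows a cosine law in $\ln n\cdot\ln(T_+/T_-)$. For fixed $n$, the exact first-order gain is also found. No robustness margin is claimed for the networks constructed.

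*Index Terms*— DC microgrid, constant power load, virtual inductance, quadratic eigenvalue problem, indefinite damping, isospectral flow, triangular truncation.

## I. Introduction

A CPL can remove the equilibrium of a DC microgrid, and it can make an existing equilibrium unstable. Liu *et al.* [1] gave sufficient conditions against both effects in meshed networks. Exact existence criteria have since been obtained [2], [3]. This note concerns the stability condition of [1], which requires a damping matrix to be positive definite.

Earlier work bearing on that condition falls into two groups. The first treats DC microgrids directly. Converters that feed one CPL and share a virtual-inertia parameter can be analyzed as a single converter [4]. For general networks there are robust certificates [5] and topology-independent certificates [6]. These give sufficient conditions, and do not bound how strongly a stable network can violate them.

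The second group studies stabilization by heterogeneity. Detuning can quench coupled unstable oscillators [7], and systems with indefinite damping can be stable [8]. Heterogeneity can improve the stability of power grids and other networks [9], [10], and the network spectrum alone does not decide stability when the nodes differ [11]. The mechanism is therefore known. To our knowledge, its largest possible effect over networks of given size and mismatch has not been determined.

Two questions are addressed here.

1) By how much can a stable microgrid with $n$ converters exceed the condition of [1]?
2) Is that condition nearly necessary whenever the converters are nearly matched?

For the model of [1], with $b$ larger than all converter time constants, the contributions are as follows.

- The stability limit is shown to equal the value of an unstructured matrix problem (Theorem 1). The sign constraints of a resistive network cost nothing.
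- The limit is evaluated for all $n$, up to an error of the order of the mismatch (Theorem 2). The answer to question 2 is negative, although a fixed gain requires a number of converters exponential in the inverse mismatch. The exponent is found exactly (Corollary 1).
- For each fixed $n$, the exact first-order gain is derived (Theorem 3).

Section II collects the tools, and Section III recalls the model. Section IV reduces the problem to a matrix problem, which Section V evaluates. Section VI gives examples, and Section VII concludes.

## II. Preliminaries and Notation

**Definition 1.** Inequalities between Hermitian matrices refer to the semidefinite order. We write $\|\cdot\|$ for the spectral norm, $\lambda_{\max}$ for the largest eigenvalue, $1_n$ for the vector of ones, and $\mathrm j=\sqrt{-1}$. We set $(t)_+=\max\{t,0\}$, and $\cos(t)_+$ means $\cos((t)_+)$.

**Definition 2.** For Hermitian $n\times n$ matrices $M$ and $W$, let
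$$Q(z)=z^2I-zM+W. \tag{1}$$
The *roots* of $(M,W)$ are the $2n$ zeros of $\det Q$. The pair is in *network form* if $W$ is diagonal and positive definite, and $M$ is real with nonnegative off-diagonal entries.

**Definition 3.** For $0<\vartheta<\pi$, the map $\mathcal T_\vartheta$ multiplies the entries of a matrix by $e^{\mathrm j\vartheta}$ above the diagonal, by $0$ on it, and by $e^{-\mathrm j\vartheta}$ below it. Let
$$\gamma_n(\vartheta)=\frac1n\sum_{r=0}^{n-1}\Big|\sin\vartheta\,\cot\frac{\vartheta+r\pi}{n}-\cos\vartheta\Big|,\qquad \gamma_n=\gamma_n(\pi/2). \tag{2}$$

Both lemmas below are classical. The first follows the circulant method of [13].

**Lemma 1.** For every $H$, $\|\mathcal T_\vartheta(H)\|\le\gamma_n(\vartheta)\|H\|$. Some Hermitian $H$ with $\|H\|\le1$ has $\lambda_{\max}(\mathcal T_\vartheta(H))=\gamma_n(\vartheta)$. Moreover, $\gamma_n\le\frac2\pi\ln n+1$.

**Proof.** Put $\phi_r=2(\vartheta+r\pi)/n$ and
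$$c_r=e^{\mathrm j\vartheta}\sum_{d=1}^{n-1}e^{-\mathrm jd\phi_r}=\sin\vartheta\cot(\phi_r/2)-\cos\vartheta .$$
Fourier inversion shows that $\frac1n\sum_rc_re^{\mathrm jd\phi_r}$ equals $0$ for $d=0$ and $e^{\mathrm j\vartheta}$ for $0<d<n$. Since the $c_r$ are real,
$$\mathcal T_\vartheta(H)=\frac1n\sum_rc_rD_r^*HD_r,\qquad D_r=\operatorname{diag}\{e^{\mathrm jl\phi_r}\}_{l=1}^n .$$
This gives the norm bound. For $x=1_n/\sqrt n$, the vectors $D_rx$ are orthonormal. The matrix $H$ with these eigenvectors and eigenvalues $\operatorname{sgn}c_r$ satisfies $x^*\mathcal T_\vartheta(H)x=\gamma_n(\vartheta)$.

Finally, $\gamma_1=0$, and for $n\ge2$,
$$\gamma_n=\frac2n\sum_{1\le r\le n/2}\cot\frac{(2r-1)\pi}{2n}\le\frac4\pi\sum_{1\le r\le n/2}\frac1{2r-1}\le\frac4\pi\Big(1+\frac12\ln\frac n2\Big)\le\frac2\pi\ln n+1.\qquad\blacksquare$$

**Lemma 2.** Let $L(\xi)=\xi^4I+\xi^2M+W$ be positive definite on the imaginary axis, and let $\det L$ have simple zeros. Select one zero from each pair $\{\xi,-\bar\xi\}$. Then $L(\xi)=F(-\bar\xi)^*F(\xi)$ for a monic quadratic matrix polynomial $F$ whose determinant has exactly the selected zeros.

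**Proof.** A monic matrix polynomial that is positive semidefinite for real $\zeta$ equals $F_0(\bar\zeta)^*F_0(\zeta)$ for some monic $F_0$ [14, Ch. 12]. The substitution $\xi=\mathrm j\zeta$ gives the claim for some selection.

To exchange a zero $\xi_0$ for $-\bar\xi_0$, take a unit vector $a$ with $a^*F(\xi_0)=0$. Multiply $F$ on the left by $I+\frac{2\operatorname{Re}\xi_0}{\xi-\xi_0}aa^*$. This factor is unitary on the imaginary axis and has determinant $(\xi+\bar\xi_0)/(\xi-\xi_0)$. The product is again a monic quadratic polynomial. ∎

## III. DC-Microgrid Model and Control Scheme

We use the model of [1]. A connected resistive network joins $n$ converters (subscript $S$) and any number of CPLs (subscript $L$). Its Laplacian $Y$ has blocks $Y_{SS},Y_{SL},Y_{LS},Y_{LL}$. Load $l$ draws power $P_l>0$ at voltage $v_l>0$.

Let $K=\operatorname{diag}\{k_i\}>0$ contain the virtual resistances and $C=\operatorname{diag}\{C_i\}>0$ the capacitances. With virtual inductances $bK$, the controlled converters obey
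$$bK\frac{d\tilde i}{dt}=u_{\rm ref}1_n-K\tilde i-u_S,\qquad C\frac{du_S}{dt}=\tilde i-i_S, \tag{3}$$
where $\tilde i$, $u_S$ and $i_S$ are the inductor currents, output voltages and output currents.

At an equilibrium, put
$$R_L^{-1}=-\operatorname{diag}\{P_l/v_l^2\},\qquad Y_{eq}=Y_{SS}-Y_{SL}(Y_{LL}+R_L^{-1})^{-1}Y_{LS}.$$
We call the equilibrium *high-voltage* if
$$Y_{LL}+R_L^{-1}>0,\qquad K^{-1}+Y_{eq}>0. \tag{4}$$
This is the usual operating point short of voltage collapse [2], [3]. We call it *stable* if the Jacobian
$$J=\begin{bmatrix}-\alpha I&-\alpha K^{-1}\\ C^{-1}&-C^{-1}Y_{eq}\end{bmatrix},\qquad\alpha=\frac1b,$$
is Hurwitz. Define
$$M=\alpha I-C^{-1/2}Y_{eq}C^{-1/2},\qquad W=\alpha(KC)^{-1},\qquad\mu=\lambda_{\max}(M)-\alpha. \tag{5}$$
A block determinant gives $\det(sI-J)=\det Q(s+\alpha)$. Hence stability means that every root of $(M,W)$ has real part less than $\alpha$. We also record that
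$$Q(\alpha)=\alpha\,C^{-1/2}(K^{-1}+Y_{eq})C^{-1/2}. \tag{6}$$

## IV. Stability Limit of DC Microgrid

### A. Problem Formulation

Fix $0<T_-\le T_+<b$. Let $\mu_n^*$ be the supremum of $\mu$ over all stable high-voltage equilibria of all microgrids with $n$ converters such that
$$T_-\le k_iC_i\le T_+,\qquad i=1,\dots,n. \tag{7}$$
Only the products $k_iC_i$ are constrained. Thus $\mu\le\mu_n^*$ is the best necessary condition on $\mu$ that uses only $n$, $b$ and $T_\pm$.

Let
$$\omega_\pm=\frac1{\sqrt{bT_\mp}},\qquad\omega=\sqrt{\omega_+\omega_-},\qquad\delta=\frac14\ln\frac{T_+}{T_-},\qquad\theta=\arccos\frac\alpha\omega. \tag{8}$$
Then $\omega_\pm=\omega e^{\pm\delta}$, and (7) says that $\omega_-^2I\le W\le\omega_+^2I$. The assumption $T_+<b$ says that $\alpha<\omega_-$. We call $\delta$ the *mismatch*.

### B. Related Results

Theorem 3 of [1] assumes $C+bY_{eq}>0$, which is $b\mu<1$, together with a second inequality. A factor $1/b$ is dropped in the constant term of [1, (40)]. Once it is restored, that second inequality becomes $K^{-1}+Y_{eq}>0$, which is part of (4). The design rule in [1, Corollary 2] implies $b\mu<1$.

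**Proposition 1.** A high-voltage equilibrium is stable if $b\mu<1$ [1]. If all $k_iC_i$ are equal, the converse holds.

**Proof.** We have $Q(s+\alpha)=s^2I+s(2\alpha I-M)+Q(\alpha)$. If $\mu<\alpha$, all three coefficients are positive definite. Pairing with a null vector shows that each eigenvalue $s$ solves a scalar quadratic with positive coefficients, so $\operatorname{Re}s<0$.

If $W$ is scalar, the determinant has a real monic quadratic factor with linear coefficient $\alpha-\mu$. Stability requires this coefficient to be positive. ∎

If $b\le\min_ik_iC_i$, then $C/b\ge K^{-1}$, so (4) already implies $b\mu<1$. This is why we consider large $b$. From now on, $\delta>0$.

The closest mathematical result is due to Kahan [12]. For an $n\times n$ matrix with real spectrum, the skew-Hermitian part can exceed the Hermitian part in norm by a factor of order $\log n$, and by no more. That logarithm is the origin of ours. It does not apply directly, because (1) is quadratic, may have overdamped modes, and must be in network form.

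### C. Exact Characterization

Call $Z\in\mathbb C^{n\times n}$ *admissible* if its singular values lie in $[\omega_-,\omega_+]$ and its eigenvalues have real part at most $\alpha$. Let
$$\nu_n=\max\{\lambda_{\max}(Z+Z^*):Z\text{ admissible}\}. \tag{9}$$
The choice $Z=\omega e^{\mathrm j\theta}I$ gives $\nu_n\ge2\alpha$. The next proposition leads from microgrids to matrices, and the two after it lead back.

**Proposition 2.** Let $M,W$ be Hermitian with $W>\alpha^2I$, and let all roots have real part less than $\alpha$. Then there is a matrix $Z$ with
$$Z^*Z=W,\qquad M\le Z+Z^*,$$
whose eigenvalues satisfy $\operatorname{Re}z\le\alpha$ and $\operatorname{Im}z\ge0$.

The proof is given in the Appendix.

**Proposition 3.** Let $M_0,W_0$ be Hermitian with $w_-I<W_0<w_+I$, where $w_->0$, and let $\varepsilon>0$. There is a pair $(M,W)$ in network form, with the same roots as $(M_0,W_0)$, such that
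$$w_-I<W<w_+I,\qquad\lambda_{\max}(M)\ge\lambda_{\max}(M_0)-\varepsilon .$$

**Proof.** On $(w_-,w_+)$, define
$$\Phi(w)=-\ln\frac{(w-w_-)(w_+-w)}{(w_+-w_-)^2}>0,\qquad\psi(w)=w\Phi'(w)=\frac{w_+}{w_+-w}-\frac{w_-}{w-w_-}-2 .$$
The function $\psi$ is strictly increasing. Let $\mathcal S$ be the set of Hermitian pairs with $w_-I<W<w_+I$ and with the same polynomial $\det Q$ as $(M_0,W_0)$. Put
$$G(M,W)=\lambda_{\max}(M)-\eta\operatorname{tr}\Phi(W),\qquad\eta=\varepsilon/\operatorname{tr}\Phi(W_0).$$

The sum of the squared roots is $\operatorname{tr}M^2-2\operatorname{tr}W$, so $\mathcal S$ is bounded. Since $\Phi$ diverges at both endpoints, $G$ attains its maximum on $\mathcal S$. Let $(M,W)$ be a maximizer. Then
$$\lambda_{\max}(M)\ge G(M_0,W_0)=\lambda_{\max}(M_0)-\varepsilon.$$
We show that $(M,W)$ is in network form in a suitable orthonormal basis.

For a fixed skew-Hermitian $N$, start the following flow of Hermitian pairs at $(M,W)$:
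$$\dot M=WN-NW,\qquad\dot W=WNM-MNW. \tag{10}$$
Expansion gives $z\dot Q=QNW-WNQ$. By Jacobi's formula,
$$z\frac d{dt}\det Q=\det Q\cdot\operatorname{tr}(NW-WN)=0 .$$
Hence the flow stays in $\mathcal S$ for small $|t|$.

Let $x$ be a unit eigenvector of $M$ for $\lambda_{\max}(M)$. The smooth function $x^*M(t)x-\eta\operatorname{tr}\Phi(W(t))$ is at most $G(M(t),W(t))$, with equality at $t=0$. It therefore has a maximum at $t=0$. With $\Psi=\eta\psi(W)$, the vanishing of its derivative reads
$$\operatorname{tr}\big(N\,[\,xx^*W-Wxx^*-M\Psi+\Psi M\,]\big)=0 .$$
The bracket is skew-Hermitian and $N$ is arbitrary, so
$$M\Psi-\Psi M=xx^*W-Wxx^*. \tag{11}$$

Choose an orthonormal eigenbasis of $W$ that diagonalizes the compression of $M$ to each eigenspace of $W$. Adjust the phases of the basis vectors so that all $x_i\ge0$, and write $W=\operatorname{diag}\{w_i\}$. If $i\ne l$ and $w_i=w_l$, then $M_{il}=0$. If $w_i\neq w_l$, then (11) gives
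$$M_{il}=\frac{x_ix_l}{\eta}\cdot\frac{w_l-w_i}{\psi(w_l)-\psi(w_i)}\ge0 .\qquad\blacksquare$$

**Proposition 4.** Let $(M,W)$ be in network form, with $M$ irreducible and $\lambda_{\max}(M)>\alpha$. Suppose that all roots have real part less than $\alpha$. Then, for any $u_{\rm ref}>0$, the pair arises through (5) from a stable high-voltage equilibrium of a microgrid with $n$ converters and $n$ CPLs.

**Proof.** Let $\mu=\lambda_{\max}(M)-\alpha$, and let $x$ be a positive Perron vector of $M$. Take $C_i=x_i^2$ and $k_i=\alpha/(W_{ii}C_i)$. Join converters $i$ and $l$ by the conductance $x_ix_lM_{il}$. These lines have the Laplacian
$$\mathcal L=C^{1/2}\big((\mu+\alpha)I-M\big)C^{1/2}.$$

Fix $\rho>0$ and attach load $i$ to converter $i$ through the resistance $\rho/C_i$. With $\mu'=\mu/(1+2\rho\mu)$, set
$$u_S=u_{\rm ref}(K^{-1}+\mathcal L+\mu'C)^{-1}K^{-1}1_n,\qquad v_i=(1-\rho\mu')u_i,\qquad P_i=\mu'C_iu_iv_i .$$
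The inverted matrix is a nonsingular irreducible M-matrix, so all these quantities are positive. Feeder $i$ carries the current $\mu'C_iu_i=P_i/v_i$, and $u_S=u_{\rm ref}1_n-Ki_S$. Thus we have an equilibrium.

At this equilibrium $P_i/v_i^2=\mu C_i/(1+\rho\mu)$. Hence
$$Y_{LL}+R_L^{-1}=\frac{C}{\rho(1+\rho\mu)}>0,\qquad Y_{eq}=\mathcal L+\frac C\rho-\frac{(1+\rho\mu)C}{\rho}=\mathcal L-\mu C .$$
Substitution in (5) returns $(M,W)$, so the equilibrium is stable. Finally, $Q(z)$ is nonsingular for real $z\ge\alpha$ and positive definite for large $z$. Therefore $Q(\alpha)>0$, and (4) follows from (6). ∎

**Theorem 1.** For $0<T_-<T_+<b$ and every $n\geq1$,
$$\mu_n^*=\nu_n-\alpha .$$
The maximum (9) is unchanged if the eigenvalues of $Z$ are also required to satisfy $\operatorname{Im}z\ge0$.

**Proof.** Proposition 2 bounds $\mu_n^*+\alpha$ by the restricted maximum, which is at most $\nu_n$. It remains to show $\mu_n^*+\alpha\ge\nu_n$.

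Take a maximizer $Z$ of (9) in upper triangular Schur form. Its eigenvalues have modulus at least $\omega_->\alpha$, so those with real part $\alpha$ are nonreal. Left multiplication by a diagonal unitary matrix near $I$ moves them into $\operatorname{Re}z<\alpha$ and preserves $Z^*Z$. A further small perturbation moves the singular values into $(\omega_-,\omega_+)$.

For the perturbed matrix, the pair $(Z+Z^*,Z^*Z)$ has $Q(z)=(zI-Z^*)(zI-Z)$. Its roots therefore lie in $\operatorname{Re}z<\alpha$. Apply Proposition 3 with $w_\pm=\omega_\pm^2$. Then add a small positive number to every off-diagonal entry of $M$, which makes $M$ irreducible and keeps the roots in $\operatorname{Re}z<\alpha$.

The total loss in $\lambda_{\max}$ is arbitrarily small, and $\nu_n\ge2\alpha>\alpha$. Proposition 4 now gives microgrids satisfying (7) with $\mu+\alpha$ arbitrarily close to $\nu_n$. ∎

**Remark 1.** Isospectral flows of second-order systems are known [15]. What is used here is the stationarity condition (11), which forces every coupling of a maximizer to have the sign of a physical resistor.

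**Remark 2.** The limit is also a limit on the load itself. By (4), $1_n^TY_{eq}1_n$ is the minimum over $y$ of the quadratic form of $Y+\operatorname{diag}(0,R_L^{-1})$ at $(1_n,y)$. Taking $y$ to be all ones gives
$$\frac{\sum_lP_l/v_l^2}{\sum_iC_i}\le\mu .$$
In Proposition 4 the left side is $\mu/(1+\rho\mu)$, with $\rho$ arbitrarily small. Hence its supremum is also $\mu_n^*$.

## V. Dependence on Size and Mismatch

### A. Upper and Lower Bounds

**Proposition 5.** With $\theta_-=\arccos(\alpha/\omega_-)$,
$$\nu_n\le(\omega_++\omega_-)\cos(\theta_--\gamma_n\delta)_++\omega_+-\omega_- . \tag{12}$$

**Proof.** Let $Z$ be admissible and upper triangular. Write $Z^*Z=\omega^2e^{2B}$, with $B$ Hermitian and $\|B\|\le\delta$. Let $R(t)$ be the upper triangular Cholesky factor of $e^{2tB}$, which is smooth in $t$. Then $R(t)=V(t)e^{tB}$, where $V(t)$ is unitary and $V(0)=I$. Uniqueness of the Cholesky factor gives
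$$Z=\omega\Lambda R(1),\qquad\Lambda=\operatorname{diag}\{Z_{ii}/|Z_{ii}|\}. \tag{13}$$

The matrix $\dot RR^{-1}=\dot VV^*+VBV^*$ is upper triangular with real diagonal. Its skew-Hermitian part is therefore determined by its Hermitian part:
$$\dot VV^*=-\mathrm j\,\mathcal T_{\pi/2}(VBV^*).$$
By Lemma 1, $\|\dot V\|\le\gamma_n\delta$.

Fix a unit vector $x$, and regard $\mathbb C^n$ as $\mathbb R^{2n}$. Since $\operatorname{Re}\Lambda_{ii}\le\alpha/\omega_-$, the angle between $x$ and $\Lambda x$ is at least $\theta_-$. The spherical path $\Lambda V(t)x$, $0\le t\le1$, has length at most $\gamma_n\delta$. Hence
$$\operatorname{Re}\,x^*\Lambda V(1)x\le\cos(\theta_--\gamma_n\delta)_+ .$$
Finally, $Z=\Lambda V(1)\,\omega e^B$ and $\|2\omega e^B-(\omega_++\omega_-)I\|\le\omega_+-\omega_-$. This gives (12). ∎

The next construction is an exponentiated form of the Toeplitz examples used for triangular truncation, as in [12].

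**Proposition 6.** For $0\le\beta\le2\delta/\pi$,
$$\nu_n\ge2\omega\cosh\frac{\pi\beta}2\,\Big[\cos(\theta-\beta\ln n)-\frac{4\beta}\pi\Big]. \tag{14}$$

**Proof.** On the unit disc, let
$$f(\zeta)=\omega\exp\Big(\mathrm j\theta-\mathrm j\beta\log\frac{1+\zeta}{1-\zeta}\Big).$$
The logarithm has imaginary part in $(-\pi/2,\pi/2)$, so $\omega_-\le|f|\le\omega_+$.

Let $E$ be the nilpotent Jordan block of size $n$, and put $Z=f(E)$. Both $Z$ and $Z^{-1}=(1/f)(E)$ are finite Toeplitz matrices, whose norms are bounded by the suprema of their symbols. Thus $\|Z\|\le\omega_+$ and $\|Z^{-1}\|\le1/\omega_-$. The only eigenvalue is $\omega e^{\mathrm j\theta}$, so $Z$ is admissible.

For $x=1_n/\sqrt n$, the number $x^*Zx$ is a Fejér mean:
$$x^*Zx=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\sin^2(nt/2)}{n\sin^2(t/2)}f(e^{\mathrm jt})\,dt .$$
For $0<t<\pi$ we have $f(e^{\pm\mathrm jt})=\omega e^{\pm\pi\beta/2}e^{\mathrm j(\theta-\beta\ln\cot(t/2))}$. The substitution $\cot(t/2)=ns$ yields
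$$\operatorname{Re}\,x^*Zx=\omega\cosh\frac{\pi\beta}2\int_0^\infty\cos(\theta-\beta\ln n-\beta\ln s)\,p(s)\,ds,$$
where
$$p(s)=\frac2\pi\sin^2\Big(n\arctan\frac1{ns}\Big)\le\frac2\pi\min\{1,s^{-2}\}$$
is a probability density. Therefore $\int_0^\infty|\ln s|\,p(s)\,ds\le4/\pi$. Since the cosine is 1-Lipschitz, (14) follows. ∎

### B. The Limit for All Network Sizes

**Theorem 2.** For $0<T_-<T_+<b$ and every $n\ge1$,
$$\left|\frac{\mu_n^*+\alpha}{\omega_++\omega_-}-\cos\Big(\theta-\frac2\pi\,\delta\ln n\Big)_+\right|\le3\delta . \tag{15}$$

**Proof.** Put $\tau=\frac2\pi\delta\ln n$. By Theorem 1, the quotient in (15) is $q=\nu_n/(2\omega\cosh\delta)$.

Proposition 5 and Lemma 1 give $q\le\cos(\theta_--\tau)_++\delta+\tanh\delta$. Since $0<\theta_-\le\theta<\pi/2$,
$$\cos(\theta_--\tau)_+-\cos(\theta-\tau)_+\le\int_{\theta_-}^{\theta}\sin\phi\,d\phi=\frac{\alpha}{\omega_-}(1-e^{-\delta})\le\delta .$$
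This proves the upper bound.

If $\tau\le\theta$, take $\beta=2\delta/\pi$ in (14). This gives $q\ge\cos(\theta-\tau)-8\delta/\pi^2$. If $\tau>\theta$, take $\beta=\theta/\ln n$. This gives $q\ge1/\cosh\delta-8\delta/\pi^2\ge1-2\delta$. ∎

**Corollary 1.** The following statements hold.

1) For any $0<T_-<T_+<b$, we have $b\mu_n^*\le2\sqrt{b/T_-}-1$ for all $n$, and
$$\lim_{n\to\infty}b\mu_n^*=2\sqrt{b/T_-}-1 . \tag{16}$$

2) Fix $\alpha<\omega$ and a target $\mu_0\in(\alpha,2\omega-\alpha)$. As $\delta\to0$, the least $n$ with $\mu_n^*>\mu_0$ satisfies
$$\ln n=\frac{\pi}{2\delta}\Big(\arccos\frac\alpha\omega-\arccos\frac{\mu_0+\alpha}{2\omega}\Big)+O(1). \tag{17}$$

**Proof.** Clearly $\nu_n\le2\omega_+$. Applying Theorem 2 to the sub-band $[\omega_+e^{-2\delta'},\omega_+]$, with $\delta'$ small, gives
$$\liminf_n\nu_n\ge\omega_+(1+e^{-2\delta'})(1-3\delta').$$
Let $\delta'\to0$ and use $b\omega_+=\sqrt{b/T_-}$. This proves 1).

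For 2), Theorem 2 gives $\nu_n/(2\omega)=\cos(\theta-\tau)_++O(\delta)$, uniformly in $n$. The angle $\phi_0=\arccos\frac{\mu_0+\alpha}{2\omega}$ lies in $(0,\theta)$, where the cosine has nonzero slope. Hence there is a constant $c$ such that, for small $\delta$, the inequality $\mu_n^*>\mu_0$ fails when $\tau\le\theta-\phi_0-c\delta$ and holds when $\tau\ge\theta-\phi_0+c\delta$. This is (17). ∎

**Remark 3.** The value (16) corresponds to $\lambda_{\max}(M)=2\omega_+$, where $z^2-2\omega_+z+\omega_+^2$ has a double real root. It is unbounded as $b/T_-$ grows, whereas matched converters cannot pass $b\mu=1$. Thus no tolerance on $k_iC_i$, however tight, makes the condition of [1] necessary up to a universal factor. On the other hand, (17) shows that for small $\delta$ the condition is nearly necessary in all but exponentially large networks.

### C. Exact First-Order Gain

For small $n$, the error in (15) is comparable to the gain. The next theorem covers that case.

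**Theorem 3.** Fix $n$ and $0<\alpha<\omega$. As $\delta\to0$,
$$\mu_n^*=\alpha+\gamma_n(\theta)\,(\omega_+-\omega_-)+O(\delta^2). \tag{18}$$

**Proof.** Write $Z=\omega\Lambda R$ as in (13), with $\Lambda=\operatorname{diag}\{e^{\mathrm j\theta_i}\}$. By Theorem 1, we may assume $\theta_i\in[0,\pi]$. Since $R^*R=e^{2B}$, we have $R_{ii}=1+O(\delta)$ and $R_{il}=2B_{il}+O(\delta^2)$ for $i<l$.

Define $\hat\theta_i\in(0,\pi/2)$ by $\omega R_{ii}\cos\hat\theta_i=\alpha$, so that $\hat\theta_i=\theta+O(\delta)$. For any Hermitian $B$ with $\|B\|\le\delta$, the matrix $Z$ is admissible exactly when all $d_i=\theta_i-\hat\theta_i$ are nonnegative. There is a constant $c>0$, independent of small $\delta$, such that
$$\operatorname{Re}Z_{ii}\le\alpha-c\,d_i,\qquad Z_{il}=2\omega e^{\mathrm j\theta}B_{il}+O(\delta^2+\delta d_i)\quad(i<l).$$
Thus, for a unit vector $x$ and some constant $c'$,
$$x^*(Z+Z^*)x\le2\alpha+2\omega\,x^*\mathcal T_\theta(B)x+\sum_id_i\big(c'\delta|x_i|-2c|x_i|^2\big)+O(\delta^2).$$
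Each term of the sum is at most $\pi(c'\delta)^2/(8c)$. By Lemma 1,
$$\nu_n\le2\alpha+2\omega\delta\gamma_n(\theta)+O(\delta^2).$$

If all $d_i=0$, then $Z+Z^*=2\alpha I+2\omega\mathcal T_\theta(B)+O(\delta^2)$. Taking $B=\delta H$, with $H$ from Lemma 1, attains the bound up to $O(\delta^2)$. Since $\omega_+-\omega_-=2\omega\delta+O(\delta^3)$, (18) follows. ∎

For example, $\gamma_1(\theta)=0$ and $\gamma_2(\theta)=1$ for all $\theta$, while $\gamma_3(\pi/2)=2/\sqrt3$ and $\gamma_4(\pi/2)=\sqrt2$.

## VI. Case Study

All three cases can be checked by hand.

**Case 1: two converters.** Take $C_1=C_2=2$ mF, $k_1=1\ \Omega$, $k_2=0.25\ \Omega$ and $b=0.2$ s. Then $\alpha=5\ \mathrm{s}^{-1}$ and $W=\operatorname{diag}(50^2,100^2)$. For
$$M=\begin{bmatrix}0&50\\50&0\end{bmatrix}\quad\text{we obtain}\quad\det Q(z)=(z^2+5000)^2 .$$
Proposition 4 realizes this pair with a $10\ \Omega$ tie line. With $1\ \Omega$ feeders and $u_{\rm ref}=200$ V, it gives $u_S\approx(186.7,\,196.0)$ V and $P\approx(2.46,\,2.71)$ kW.

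Every eigenvalue of $J$ has real part $-5\ \mathrm{s}^{-1}$, although $b\mu=9$. With the same $Y_{eq}$, $C$ and $b$, any choice $k_1=k_2$ is unstable.

**Case 2: the time constants of [1].** The simulations in [1] have $T_-=2$ ms and $T_+=2.5$ ms, and Case 5 there reports the design bound $b_0=62$ ms. Take $b=62$ ms. Then (12) gives $b\mu_4^*<2.52$ for every network of four converters. By (16), larger networks with time constants in the same interval approach $b\mu=2\sqrt{31}-1\approx10.1$.

**Case 3: one strongly mismatched converter.** Let $Z=\omega_+E$. The pair $(Z+Z^*,Z^*Z)$ has all its roots at $0$. Here $M=Z+Z^*$ is $\omega_+$ times the adjacency matrix of a path, and $Z^*Z=\operatorname{diag}(0,\omega_+^2,\dots,\omega_+^2)$. Replace the zero entry by a small positive number. Proposition 4 then gives a stable chain with
$$\mu=2\omega_+\cos\frac{\pi}{n+1}-\alpha,$$
provided that this number is positive.

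The first converter has $k_1C_1>b$, so this example lies outside the setting of Theorems 1–3. It shows that large mismatch can replace the exponential size in (17).

## VII. Conclusions

For the model of [1] with $b$ above all converter time constants, we have determined how far stability can extend beyond the condition $b\mu<1$. The condition is exact for matched converters. With mismatch $\delta$, the limit follows the cosine law (15) in $\frac2\pi\delta\ln n$, and it tends to the critical-damping value as the network grows.

These results concern small-signal stability at a given equilibrium and a given $b$. The near-extremal networks come from a variational argument and may have very unequal converter sizes. Their sensitivity to parameter errors has not been bounded.

## Appendix. Proof of Proposition 2

**Proof.** As in the proof of Proposition 4, $Q(z)>0$ for real $z\ge\alpha$. For $0<z\le\alpha$,
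$$\frac{Q(z)}z-\frac{Q(\alpha)}\alpha=(\alpha-z)\Big(\frac W{\alpha z}-I\Big)\ge0 .$$
Since also $Q(0)=W>0$, we have $Q(z)>0$ on $[0,\infty)$.

We may assume that the roots are simple. Indeed, choose a Hermitian $D$ commuting with $W$ such that $(D,W)$ has simple roots. The discriminant for the pair $(M+t(D-M),W)$ is a nonzero polynomial in $t$. For all small $t\neq0$, this pair therefore has simple roots and satisfies the hypotheses. The conclusion passes to the limit $t\to0$, because $\{Z:Z^*Z=W\}$ is compact.

Apply Lemma 2 to $L(\xi)=Q(-\xi^2)$, with the following selection.

- For each root $z$ with $\operatorname{Im}z>0$, select both square roots of $-z$.
- For each real root $z$, necessarily negative, let $v$ span $\ker Q(z)$. Select one real square root $\xi$ of $-z$ such that $\xi\,v^*(2zI-M)v\ge0$.

Exactly one member of each pair $\{\xi,-\bar\xi\}$ is selected. Write $F(\xi)=\xi^2I+\xi A+Z$. Comparing coefficients in $L(\xi)=F(-\bar\xi)^*F(\xi)$ gives
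$$A=A^*,\qquad M=Z+Z^*-A^2,\qquad AZ=Z^*A,\qquad W=Z^*Z. \tag{19}$$
In particular $M\le Z+Z^*$. It remains to locate the eigenvalues of $Z$.

Let $\xi_1,\dots,\xi_{2n}$ be the selected zeros. Choose $v_l\neq0$ with $F(\xi_l)v_l=0$, and put $z_l=-\xi_l^2$. Then $Q(z_l)v_l=0$ and $Zv_l=(z_lI-\xi_lA)v_l$. Using (19),
$$\Gamma_{il}:=v_i^*\big(-AZ+\bar\xi_i\xi_lA\big)v_l=\xi_l\,v_i^*\big((\xi_l+\bar\xi_i)A+A^2\big)v_l=\xi_l\,v_i^*\big((z_l+\bar z_i)I-M\big)v_l .$$
On the other hand,
$$0=v_i^*\big(Q(z_l)-Q(\bar z_i)\big)v_l=(z_l-\bar z_i)\,v_i^*\big((z_l+\bar z_i)I-M\big)v_l .$$

All $z_l$ lie in the closed upper half-plane, and each real root was selected once. Hence $z_l=\bar z_i$ only if $i=l$ and $z_l$ is real. In that case $\Gamma_{ll}\ge0$ by the selection rule. Thus $\Gamma$ is diagonal and nonnegative.

The vectors $(v_l,\xi_lv_l)$ are eigenvectors of the companion matrix of $F$ for distinct eigenvalues, so they form a basis of $\mathbb C^{2n}$. In this basis, $\Gamma$ is the matrix of the Hermitian form $\operatorname{diag}(-AZ,A)$. Consequently,
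$$A\ge0,\qquad AZ\le0 .$$

Now let $Zv=\lambda v$ with $v\ne0$. If $Av\ne0$, then $\lambda=v^*AZv/v^*Av$ is real and nonpositive. If $Av=0$, then $F(\xi)v=0$ for $\xi^2=-\lambda$, so $\lambda$ is one of the $z_l$. In both cases $\operatorname{Re}\lambda\le\alpha$ and $\operatorname{Im}\lambda\ge0$. ∎

## References

[1] Z. Liu, M. Su, Y. Sun, W. Yuan, and H. Han, "Existence and stability of equilibrium of DC microgrid with constant power loads," arXiv:1711.06993, 2017.

[2] A. S. Matveev, J. E. Machado, R. Ortega, J. Schiffer, and A. Pyrkin, "A tool for analysis of existence of equilibria and voltage stability in power systems with constant power loads," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[3] M. Jeeninga, C. De Persis, and A. van der Schaft, "DC power grids with constant-power loads," Parts I and II, arXiv:2010.01076 and arXiv:2011.09333, 2020.

[4] H. Tu, H. Yu, and S. Lukic, "Impact of virtual inertia on DC grid stability with constant power loads," arXiv:2211.04242, 2022.

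[5] J. Liu, W. Zhang, and G. Rizzoni, "Robust stability analysis of DC microgrids with constant power loads," arXiv:1702.07580, 2017.

[6] S. Chevalier *et al.*, "Network topology invariant stability certificates for DC microgrids with arbitrary load dynamics," arXiv:2011.06707, 2020.

[7] D. G. Aronson, G. B. Ermentrout, and N. Kopell, "Amplitude response of coupled oscillators," *Physica D*, vol. 41, 1990.

[8] P. Freitas, M. Grinfeld, and P. Knight, "Stability of finite-dimensional systems with indefinite damping," *Adv. Math. Sci. Appl.*, vol. 7, 1997.

[9] F. Molnar, T. Nishikawa, and A. E. Motter, "Asymmetry underlies stability in power grids," *Nature Commun.*, vol. 12, 2021.

[10] A. N. Montanari, P. Zanin, and A. E. Motter, "Disorder-promoted stability," arXiv:2609.25226, 2026.

[11] X. Peng and F. Liu, "Information-induced conservatism frontier of distributed stability certificates," arXiv:2610.29757, 2026.

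[12] W. Kahan, "Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$," *Proc. Amer. Math. Soc.*, vol. 39, pp. 235–241, 1973.

[13] R. Mathias, "The Hadamard operator norm of a circulant and applications," *SIAM J. Matrix Anal. Appl.*, vol. 14, 1993.

[14] I. Gohberg, P. Lancaster, and L. Rodman, *Matrix Polynomials*. New York: Academic Press, 1982.

[15] S. D. Garvey, U. Prells, M. I. Friswell, and Z. Chen, "General isospectral flows for linear dynamic systems," *Linear Algebra Appl.*, vol. 385, 2004.
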